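# A short proof that generalized isotone projection cones are simplicial

Claude

*Autonomous unpublished manuscript*

Ferreira and Németh proved that a pointed generating closed convex cone in $\mathbb{R}^n$ is simplicial if the projection onto it is isotone. Their projection is defined by an even nonnegative convex function which vanishes at the origin, is differentiable elsewhere and gives unique nearest points in closed convex sets. This article proves their theorem directly, without vector lattices or continuity of the projection. An example in $\mathbb{R}^3$ shows that differentiability cannot be omitted.

**Keywords:** generalized projection; isotone projection cone; simplicial cone; extreme ray

**AMS Subject Classifications:** 90C25; 52A20

## 1. Introduction

A pointed closed convex cone $K\subset\mathbb{R}^n$ determines both an order relation and a nearest point mapping. When the mapping preserves the order, $K$ is called an isotone projection cone. Such cones are useful in iterative methods for complementarity problems [5], and projections onto them can be computed in finitely many steps [7]. Isac and A.B. Németh [3,4] showed that the generating ones are simplicial.

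Ferreira and S.Z. Németh ([2], Theorem 9) extended this result to projections in which the Euclidean norm is replaced by a convex function $\varphi$, differentiable away from the origin and satisfying conditions H1–H4 below. Their proof, the only one we know in this generality, has four stages:

1. The projection $P$ is continuous, by convexity of the distance function and a compactness argument.
2. The mapping $I-P$ is *sharp*: it vanishes at $0$, and its range meets the negative of its range only at $0$.
3. By a theorem of S.Z. Németh [9] (see also [10]), a continuous isotone retraction with sharp complement forces the order to be a lattice order.
4. By Youdine's theorem [12], the cone is then simplicial.

The last two stages, which contain the geometry of the problem, are quoted in [2] as Theorem 8.

The purpose of this article is to prove the same theorem without stages 1, 3 and 4, and with only a special case of stage 2. The idea is as follows. If two extreme vectors $e$ and $f$ of $K$ lie at the same positive height above a tangent hyperplane, then isotonicity forces both $e-f$ and $f-e$ to project to the origin. This is possible only if $e=f$. Thus a tangent hyperplane contains all extreme rays but one, and it follows that the extreme rays are linearly independent. The only results on convex sets that we quote are the supporting hyperplane theorem and Minkowski's theorem on extreme rays.

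Several ingredients come from earlier work. The gradient argument in Lemma 1 is the sharpness argument of [2], restricted to the zeros of $P$. Inequality (2) is standard in this subject (see, e.g. the proof of Theorem 4 in [1]). Tangent hyperplanes were used for Euclidean isotone projections in [8], and producing one by touching the boundary with a ball is a classical device. Linear independence of extreme vectors is also the route taken, under a different hypothesis, by Kalauch and Malinowski ([6], Section 6). The step which we believe to be new is the comparison of $e-f$ with $f-e$.

Section 2 recalls the generalized projection and proves the one lemma about it that we need. Section 3 contains the proof of the theorem (Theorem 3), followed by an example (Theorem 4) showing that it fails without differentiability, a question raised in [2]. Section 4 closes with some remarks.

## 2. Generalized projection

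This section fixes the setting, which is that of [2]. We write $\langle\cdot,\cdot\rangle$ for the canonical scalar product of $\mathbb{R}^n$ and $\|\cdot\|$ for the Euclidean norm.

Let $\varphi:\mathbb{R}^n\to\mathbb{R}$ be convex, differentiable in $\mathbb{R}^n\setminus\{0\}$, and such that:

**H1.** $\varphi(0)=0$;

**H2.** $\varphi(x)\ge 0$ for all $x\in\mathbb{R}^n$;

**H3.** for each $x\in\mathbb{R}^n$, the function $y\mapsto\varphi(x-y)$ has exactly one minimizer on every nonempty closed convex set $C\subset\mathbb{R}^n$;

**H4.** $\varphi(-x)=\varphi(x)$ for all $x\in\mathbb{R}^n$.

The minimizer in H3 is the *projection of $x$ onto $C$ with respect to $\varphi$*, denoted by $P_C^\varphi(x)$. By H1, H2 and H3 with $C=\mathbb{R}^n$, the origin is the only minimizer of $\varphi$. In particular, $P_C^\varphi(y)=y$ for $y\in C$. Being finite and convex, $\varphi$ is continuous ([11], Theorem 10.1).

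### 2.1. *Zeros of the generalized projection*

A closed convex cone $K\subset\mathbb{R}^n$ is *generating* if $K-K=\mathbb{R}^n$, or equivalently if it has an interior point. It is *pointed* if $K\cap(-K)=\{0\}$.

**Lemma 1** *Let $K\subset\mathbb{R}^n$ be a generating closed convex cone. Then the set $Z=\{x\in\mathbb{R}^n: P_K^\varphi(x)=0\}$ is closed and $Z\cap(-Z)=\{0\}$.*

*Proof* By the definition of the projection,

$$Z=\{x\in\mathbb{R}^n:\varphi(x)\le\varphi(x-y)\ \ \forall y\in K\}, \tag{1}$$

which is closed because $\varphi$ is continuous. Suppose that $d\ne0$ and $\pm d\in Z$. By (1) and H4, we have $\varphi(d)\le\varphi(d+ty)$ for all $y\in K$ and all real $t$. Hence $\langle\nabla\varphi(d),y\rangle=0$ for all $y\in K$, and $\nabla\varphi(d)=0$ since $K$ is generating. So $d$ minimizes the convex function $\varphi$, contradicting $d\neq0$. ■

## 3. Generalized isotone projection cones

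This section proves the theorem of Ferreira and Németh and then examines the differentiability assumption. Some terminology comes first.

Let $K\subset\mathbb{R}^n$ be a pointed generating closed convex cone, and write $x\le y$ if $y-x\in K$. We call $K$ a *$\varphi$-isotone projection cone* if $P_K^\varphi(x)\le P_K^\varphi(y)$ whenever $x,y\in\mathbb{R}^n$ and $x\le y$. We call it *simplicial* if it consists of the nonnegative combinations of $n$ linearly independent vectors. A vector $e\in K\setminus\{0\}$ is *extreme* if $0\le y\le e$ implies $y=\lambda e$ for some $\lambda\ge0$, that is, if $e$ generates an extreme ray of $K$.

We use two textbook facts.

* *Supporting hyperplane theorem* ([11], Corollary 11.6.1). If $p$ is a boundary point of $K$, there is a unit vector $u$ with $\langle u,y\rangle\ge\langle u,p\rangle$ for all $y\in K$. Taking $y=0$ and $y=2p$ shows that $\langle u,p\rangle=0$.
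* *Minkowski's theorem* ([11], Corollary 18.5.2). Every element of $K$ is a nonnegative combination of finitely many extreme vectors.

The next lemma supplies the tangent hyperplanes. It does not involve the projection.

**Lemma 2** *Let $K\subset\mathbb{R}^n$ be a pointed generating closed convex cone and $e\in K\setminus\{0\}$. Then there is $u\in\mathbb{R}^n$ such that:*

(i) *$\langle u,y\rangle\ge0$ for all $y\in K$, and $\langle u,e\rangle>0$;*

(ii) *if $\langle u,x\rangle<0$, then $x\le y$ for some $y\in K$ with $\langle u,y\rangle=0$.*

*Proof* Take a closed Euclidean ball $B$ of radius $r>0$ in the interior of $K$, and slide it in the direction $-e$. Since $K$ is a closed cone and $-e\notin K$, there is a largest $s\geq 0$ with $B-se\subset K$. By the maximality of $s$, the compact ball $B-se$ contains a boundary point $p$ of $K$. Let $u$ be a unit vector with $\langle u,y\rangle\ge0=\langle u,p\rangle$ for all $y\in K$. The point $p+se\in B$ is interior to $K$, so $0<\langle u,p+se\rangle=s\langle u,e\rangle$. This proves (i).

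Since $p$ minimizes $\langle u,\cdot\rangle$ on the ball $B-se$, the centre of this ball is $p+ru$. If $\langle u,x\rangle<0$, then for small $\epsilon>0$,

$$\|(p-\epsilon x)-(p+ru)\|^2=r^2+2\epsilon r\langle u,x\rangle+\epsilon^2\|x\|^2<r^2 .$$

Thus $p-\epsilon x\in K$, and (ii) holds with $y=p/\epsilon$. ■

The following is Theorem 9 of [2]. The statement there also assumes that $K$ is normal, which is automatic in $\mathbb{R}^n$ and is not used here.

**Theorem 3** *Let $\varphi$ be convex, differentiable in $\mathbb{R}^n\setminus\{0\}$ and satisfy* H1–H4. *If a pointed generating closed convex cone $K\subset\mathbb{R}^n$ is a $\varphi$-isotone projection cone, then it is simplicial.*

*Proof* Write $P=P_K^\varphi$ and let $Z$ be as in Lemma 1. Since $P$ is isotone, takes values in $K$ and fixes the points of $K$,

$$0\le P(x)\le y\qquad\text{whenever } y\in K \text{ and } x\le y. \tag{2}$$

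Fix an extreme vector $e$ and take $u$ from Lemma 2. We claim that $u$ is orthogonal to every extreme vector which is not a positive multiple of $e$.

Let $f$ be an extreme vector with $\langle u,f\rangle\ne0$. By Lemma 2(i), we may multiply $f$ by a positive number so that $\langle u,f\rangle=\langle u,e\rangle>0$. Let $t>1$ and $x=e-tf$. Since $x\le e$ and $e$ is extreme, (2) gives $P(x)=\lambda e$ with $\lambda\ge0$. Since $\langle u,x\rangle<0$, Lemma 2(ii) and (2) give $\lambda e\le y$ for some $y$ with $\langle u,y\rangle=0$. Hence $\lambda\langle u,e\rangle\le0$, so $\lambda=0$. Thus $e-tf\in Z$ for all $t>1$, and as $Z$ is closed,

$$e-f\in Z .$$

The same argument, with the same $u$ and with $e$ and $f$ interchanged, gives $f-e\in Z$. By Lemma 1, $f=e$, which proves the claim.

Let $E$ be the set of extreme vectors of unit length. By the claim, for each $e\in E$ some linear functional is nonzero at $e$ and zero on the rest of $E$. So $E$ is linearly independent. By Minkowski's theorem $E$ generates $K$, and hence spans $\mathbb{R}^n$. Therefore $K$ is simplicial. ■

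*Remark 1* The proof uses nothing about $P$ except (2) and the conclusion of Lemma 1. Consequently it also proves, for pointed generating closed convex cones in $\mathbb{R}^n$, the two implications on which the original proof rests.

* Let $\Psi$ be a continuous isotone retraction onto $K$ with $I-\Psi$ sharp. Then $\Psi$ satisfies (2) and its zero set is closed. If $\Psi(d)=\Psi(-d)=0$, then $d=(I-\Psi)(d)=-(I-\Psi)(-d)$, so $d=0$. Hence $K$ is simplicial, which is the implication quoted in [2] from [9].
* If $\le$ is a lattice order, then $x\mapsto\sup\{x,0\}$ satisfies (2) and has zero set $-K$. Hence $K$ is simplicial, which is Youdine's theorem.

Differentiability entered only in Lemma 1. The next result, which plays no part in the proof above, shows that it cannot be omitted. The definitions of $P_K^\varphi$ and of a $\varphi$-isotone projection cone make sense without it.

**Theorem 4** *The norm*

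$$\eta(x)=\max\{|x_1|,|x_3|\}+\max\{|x_2|,|x_3|\}+|x_3|+\tfrac12\|x\|$$

*on $\mathbb{R}^3$ satisfies* H1–H4. *The pointed generating closed convex cone*

$$K=\{x\in\mathbb{R}^3:|x_1|\le x_3,\ |x_2|\le x_3\}$$

*is an $\eta$-isotone projection cone, but it is not simplicial.*

*Proof* The cone has four extreme rays, generated by $(\pm1,\pm1,1)$, so it is not simplicial. Conditions H1, H2, H4 and the existence part of H3 hold for every norm. If $v\ne w$ and $\eta(v)=\eta(w)$, then neither vector is a nonnegative multiple of the other. Hence $\|v+w\|<\|v\|+\|w\|$, and so $\eta((v+w)/2)<\eta(v)$. This gives the uniqueness in H3.

We now compute $P=P_K^\eta$. Fix $x\in\mathbb{R}^3$. For $t\ge0$ let $y(t)=(y_1(t),y_2(t),t)$, where $y_i(t)$ is the point of $[-t,t]$ nearest to $x_i$. As $\eta$ is nondecreasing in the absolute value of each coordinate, $y(t)$ minimizes $\eta(x-y)$ among the points $y\in K$ with $y_3=t$. For $i=1,2$ put $t_i=\max\{x_3,(|x_i|+x_3)/2\}$. Then

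$$\max\{|x_i-y_i(t)|,|x_3-t|\}=\max\{|x_i|-t,\ x_3-t,\ t-x_3\}=|t-t_i|+t_i-x_3 .$$

Therefore, with $c$ independent of $t$,

$$\eta(x-y(t))=\big(|t-t_1|+|t-t_2|+|t-x_3|\big)+\tfrac12\|x-y(t)\|+c. \tag{3}$$

The median of $t_1,t_2,x_3$ is $m=\min\{t_1,t_2\}$. The sum in parentheses has slope at most $-1$ to the left of $m$ and at least $1$ to the right of $m$. The term $\frac12\|x-y(t)\|$ is Lipschitz in $t$ with constant $\sqrt3/2<1$. So (3) is minimized over $t\ge0$ at $\tau=\max\{0,m\}$, and $P(x)=y(\tau)$. For $x_1\ge x_2\ge0$ this reads

$$P(x)=\begin{cases}x, & x_1\le x_3,\\ (x_3,x_2,x_3), & x_2\le x_3\le x_1,\\ \tfrac12(x_2+x_3)(1,1,1), & -x_2\le x_3\le x_2,\\ 0, & x_3\le -x_2.\end{cases}$$

Each of these four formulas defines a linear mapping which sends $K$ into $K$. The remaining cases are obtained by changing the signs of $x_1,x_2$ and interchanging them, which preserves both $K$ and $\eta$. Thus $\mathbb{R}^3$ is covered by finitely many closed convex sets, on each of which $P$ agrees with a linear mapping sending $K$ into $K$.

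If $x\le z$, subdivide the segment from $x$ to $z$ by points $x=x^0\le x^1\le\dots\le x^k=z$ so that any two consecutive points lie in one of these sets. Then $P(x^{j})-P(x^{j-1})\in K$ for each $j$, and summing gives $P(x)\le P(z)$. ■

## 4. Final remarks

Ferreira and Németh ([2], Section 4) asked whether their theorem remains true when differentiability and the uniqueness in H3 are dropped. By Theorem 4 it does not, even if uniqueness is kept and $\varphi$ is a norm. The example fails exactly at Lemma 1: for the extreme vectors $e=(1,1,1)$ and $f=(-1,1,1)$, both $e-f$ and $f-e$ project to the origin.

Their question was motivated by the $1$-norm and the $\infty$-norm, whose projections are in general set-valued. The example does not decide these two particular cases. Remark 1 shows that the conclusion holds for them whenever the projection has an isotone selection whose zero set is closed and contains no pair of opposite nonzero vectors.

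The proof of Theorem 3 relies on interior points, compactness and extreme rays. It is therefore finite-dimensional, and does not replace the lattice arguments of [4,9] in Hilbert spaces.

## References

[1] M. Abdouli and K. Boulabiar, *Best approximation from the positive cone of an inner product lattice*, preprint (2025), arXiv:2508.13722.

[2] O.P. Ferreira and S.Z. Németh, *Generalized isotone projection cones*, Optimization 61 (2012), pp. 1087–1098.

[3] G. Isac and A.B. Németh, *Monotonicity of metric projections onto positive cones of ordered Euclidean spaces*, Arch. Math. 46 (1986), pp. 568–576; Corrigendum, Arch. Math. 49 (1987), pp. 367–368.

[4] G. Isac and A.B. Németh, *Every generating isotone projection cone is latticial and correct*, J. Math. Anal. Appl. 147 (1990), pp. 53–62.

[5] G. Isac and A.B. Németh, *Projection methods, isotone projection cones, and the complementarity problem*, J. Math. Anal. Appl. 153 (1990), pp. 258–275.

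[6] A. Kalauch and H. Malinowski, *Projection bands and atoms in pervasive pre-Riesz spaces*, preprint (2019), arXiv:1904.10420.

[7] A.B. Németh and S.Z. Németh, *How to project onto an isotone projection cone*, Linear Algebra Appl. 433 (2010), pp. 41–51.

[8] A.B. Németh and S.Z. Németh, *Lattice-like operations and isotone projection sets*, Linear Algebra Appl. 439 (2013), pp. 2815–2828.

[9] S.Z. Németh, *Characterization of latticial cones in Hilbert spaces by isotonicity and generalized infimum*, Acta Math. Hungar. 127 (2010), pp. 376–390.

[10] S.Z. Németh and A.B. Németh, *About the existence of an isotone retraction onto a convex cone*, J. Convex Anal. 18 (2011), pp. 707–720.

[11] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[12] A. Youdine, *Solution des deux problèmes de la théorie des espaces semi-ordonnés*, C. R. (Doklady) Acad. Sci. URSS 23 (1939), pp. 418–422.
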